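# OPTIMAL SAMPLING AND ACCELERATED COMMUNICATION FOR DECENTRALIZED RIEMANNIAN STOCHASTIC OPTIMIZATION ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the leading-order oracle complexity of decentralized optimization on compact submanifolds with stochastic gradients and Hessian–vector products. Let $n$ be the number of nodes, $\Delta$ the initial gap, $D$ the diameter of the manifold, and $\nu,\sigma$ the gradient and Hessian noise levels. A path-corrected heavy-ball method brings the expected squared Riemannian gradient norm and the consensus error below $\epsilon$ with
$$\mathcal O\Big(\frac{\Delta\,\sigma\min\{\nu,\sigma D\}}{n\,\epsilon^{3/2}}+\frac{\nu^2}{n\,\epsilon}\Big)+\mathcal O(\epsilon^{-7/8})$$
oracle calls per node and $\mathcal O(\epsilon^{-7/8})$ communication rounds. No iteration budget is needed. The first two terms have absolute constants, so they are independent of the graph, the curvature and the smoothness of the objective. Earlier stochastic methods need order $\epsilon^{-3/2}$ rounds at this oracle exponent and have no speedup in $n$. We prove that the first two terms are optimal among all randomized algorithms, already on a sphere. When $\sigma D\ll\nu$, the optimal complexity lies below the Euclidean lower bound.

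## 1 INTRODUCTION

Consider $n$ nodes that must agree on a point of a compact embedded submanifold $\mathcal M\subset\mathbb R^{d\times r}$. Each node sees only its own samples and talks only to its neighbors. Their problem is
$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)].\tag{1.1}$$
Streaming PCA is a standard example. The two costs of interest are oracle calls per node and communication rounds.

The strongest guarantees known to us come from variance-reduced momentum with gradient tracking. The Hessian-corrected method DPRSHCM (Anonymous, 2027, Theorem 6.1) needs $\widetilde{\mathcal O}(\epsilon^{-3/2})$ calls per node, and as many rounds, without a prescribed budget. If the budget is prescribed, DPRSHCM and the two-point method DPRSRM (Deng & Hu, 2025b; 2026) need $\mathcal O(\epsilon^{-3/2})$ of each. Both analyses restrict the stepsize to $\mathcal O(\gamma^3/\sqrt n)$, where $\gamma$ is the spectral gap. The complexity they certify is therefore at least of order $n^{3/4}\gamma^{-9/2}\epsilon^{-3/2}$, which grows with the network.

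Three observations lead to a better bound. First, Hessian–vector products can carry the *ambient* gradient along a curve in $\mathcal M$. The derivative of the tangent projector is then never sampled, and curvature does not multiply the gradient noise. Second, every iterate is within distance $D$ of the starting point, so one accurate initial gradient can serve the entire run. Third, a restarted heavy-ball iteration remains accelerated under gradient errors as large as the target gradient norm.

Under the assumptions of Anonymous (2027), we prove the following.

- **Linear speedup and a diameter-dependent rate.** The leading oracle term is $\Delta\sigma\min\{\nu,\sigma D\}/(n\epsilon^{3/2})$ with an absolute constant (Theorem 6.1). The same bound holds without a prescribed budget and without a logarithm (Theorem 6.2).
- **Accelerated communication.** The same runs use $\mathcal O(\epsilon^{-7/8})$ rounds instead of $\widetilde{\mathcal O}(\epsilon^{-3/2})$. This also improves on the $\mathcal O(\epsilon^{-1})$ rounds of decentralized manifold methods that use exact gradients (Corollary 6.3).
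- **A matching lower bound.** No randomized algorithm improves the leading term by more than an absolute constant, even with free communication (Theorem 6.4).

## 2 RELATED WORK

With exact gradients, tracking methods for (1.1) take $\mathcal O(\epsilon^{-1})$ iterations (Chen et al., 2021; Deng & Hu, 2025a; Chen et al., 2026). On a single machine with exact gradients, the exponent $7/8$ is attained in Euclidean space (Li & Lin, 2022) and, up to logarithms, on manifolds (Criscitiello & Boumal, 2020). It is optimal for Euclidean first-order methods (Zhang et al., 2026).

The closest stochastic result is that of Arjevani et al. (2020). In Euclidean space, on one machine, they obtain the leading term $\Delta\nu\sigma\epsilon^{-3/2}$ and a matching lower bound for zero-respecting algorithms. Tran & Cutkosky (2022) reach the same exponent with momentum. The Euclidean hard instances have diameter tending to infinity as $\epsilon\to0$, and Theorem 6.1 shows that their lower bound does not carry over to a fixed diameter. Table 1 summarizes the decentralized results.

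**Table 1:** Leading terms for problem (1.1).

| Method | Oracle calls per node | Rounds | Needs budget |
|---|---|---|---|
| DPRSRM; DPRSHCM (constant) | $\mathcal O(\epsilon^{-3/2})$, no speedup | $\mathcal O(\epsilon^{-3/2})$ | yes |
| DPRSHCM (diminishing) | $\widetilde{\mathcal O}(\epsilon^{-3/2})$, no speedup | $\widetilde{\mathcal O}(\epsilon^{-3/2})$ | no |
| DPRSHCM (exact gradients) | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\epsilon^{-1})$ | no |
| Theorems 6.2 and 6.4 | $\Theta\big(\Delta\sigma\min\{\nu,\sigma D\}/(n\epsilon^{3/2})\big)$ | $\mathcal O(\epsilon^{-7/8})$ | no |
| Corollary 6.3 (exact gradients) | $\mathcal O(\epsilon^{-7/8})$ | $\mathcal O(\epsilon^{-7/8})$ | no |

Several of our ingredients come from earlier work.

- **Estimator.** Integrating Hessian–vector products along a path is due to Arjevani et al. (2020). Random evaluation points remove its bias, as in Zhang et al. (2020) and Chayti & Fakhouri (2026). Periodic refreshes follow Fang et al. (2018), and anchoring follows Johnson & Zhang (2013).
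- **Outer iteration.** We combine restarts (Li & Lin, 2022), unit momentum with trapezoid and Jensen-type inequalities (Marumo & Takeda, 2023), and clipped increments with epoch averages (Cutkosky et al., 2023).
- **Averaging.** We use spanning trees (Lu & De Sa, 2021), or Chebyshev gossip (Scaman et al., 2017) followed by shared random rounding (Impagliazzo et al., 2022).
- **Lower bound.** We use Bernoulli masking (Arjevani et al., 2020; 2023) and random hidden directions (Carmon et al., 2020). Embedding a path in a background field goes back to Hirsch et al. (1989) and Hubáček & Yogev (2017). Our construction also resembles the twisted tubes of Azagra & Jiménez-Sevilla (2001).

## 3 PRELIMINARIES

### 3.1 NOTATION

Matrices carry the Frobenius inner product, and multilinear maps carry the induced operator norm. We write $\operatorname{clip}_\delta(v):=v\min\{1,\delta/\|v\|\}$ and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. In Theorem 6.4 and Appendix C, the letters $c,C$, with or without subscripts, denote positive absolute constants.

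### 3.2 COMPACT SUBMANIFOLDS AND THE METRIC PROJECTION

Let $\mathcal P$ be the metric projection onto the compact smooth submanifold $\mathcal M$. By the tubular neighborhood theorem and compactness, there is $\kappa>0$ such that $\mathcal P$ is single-valued and smooth on $U:=\{w:\operatorname{dist}(w,\mathcal M)<1/\kappa\}$, with
$$\|\mathcal P'\|\le2,\qquad\|\mathcal P''\|\le\kappa,\qquad\|\mathcal P'''\|\le\kappa^2\quad\text{on }U.\tag{3.1}$$
The map $\mathcal P$ is the gradient of $\frac12\|w\|^2-\frac12\operatorname{dist}(w,\mathcal M)^2$, so $\mathcal P'(w)$ is symmetric. Its range lies in $T_{\mathcal P(w)}\mathcal M$. At $x\in\mathcal M$ it is the tangent projector, and $\operatorname{grad}F(x)=\mathcal P'(x)\nabla F(x)$.

All nodes start at a common $x_0\in\mathcal M$. Let $D>0$ bound the intrinsic diameter of the connected component containing $x_0$.

**Definition 3.1 ($\ell$-curve).** A smooth map $c:[0,1]\to\mathcal M$ is an $\ell$-curve if $\|\dot c\|\le\ell$ and $\|\ddot c\|\le\kappa\ell^2$.

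If the segment from $w$ to $w+v$ lies in $U$, then $t\mapsto\mathcal P(w+tv)$ is a $2\|v\|$-curve. A minimizing geodesic from $x_0$ is a $D$-curve, because differentiating $c=\mathcal P(c)$ twice gives $\ddot c=\mathcal P''(c)[\dot c,\dot c]$.

### 3.3 STATIONARY POINTS

Given outputs $x^1,\dots,x^n\in\mathcal M$, let $\bar x$ minimize $\sum_i\|x^i-y\|^2$ over $y\in\mathcal M$. Ties are broken by a fixed rule.

**Definition 3.2 ($\epsilon$-stationary output).** The outputs are $\epsilon$-stationary if
$$\mathbb E\Big[\|\operatorname{grad}F(\bar x)\|^2+\frac1n\sum_{i=1}^n\|x^i-\bar x\|^2\Big]\le\epsilon.$$

This implies the criterion of Anonymous (2027), which bounds the two terms separately.

## 4 PROBLEM AND ASSUMPTIONS

**Assumption 4.1 (Smoothness).** *Each $f_i$ is $C^2$ near $\mathcal M$. There are $G,L_f,\rho>0$ such that, for all $i$ and all $x,y\in\mathcal M$,*
$$\|\nabla f_i(x)\|\le G,\quad\|\nabla^2f_i(x)\|\le L_f,\quad\|\nabla f_i(y)-\nabla f_i(x)-\nabla^2f_i(x)[y-x]\|\le\tfrac\rho2\|y-x\|^2.$$

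**Assumption 4.2 (Network).** *The graph $\mathcal G$ is undirected and connected. Its mixing matrix $W$ is symmetric and doubly stochastic, with second-largest singular value $1-\gamma<1$. In one round, a node may send one $d\times r$ matrix to each neighbor.*

**Assumption 4.3 (Stochastic oracle).** *A call at node $i$ takes $x\in\mathcal M$ and $u\in T_x\mathcal M$, draws a fresh independent sample $\xi$, and returns $\nabla F_i(x;\xi)$ and $\nabla^2F_i(x;\xi)[u]$. These are unbiased for $\nabla f_i(x)$ and $\nabla^2f_i(x)[u]$, with variances at most $\nu_i^2$ and $\sigma_i^2\|u\|^2$.*

All three assumptions follow from those of Anonymous (2027), with $G$ and $L_f$ supplied by compactness. Fix $\Delta>0$ with $\Delta\ge F(x_0)-\min_{\mathcal M}F$, and set
$$\nu^2:=\frac1n\sum_i\nu_i^2,\quad\sigma^2:=\frac1n\sum_i\sigma_i^2,\quad L:=4L_f+\kappa G,\quad H:=8\rho+12\kappa L_f+\kappa^2G.$$
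Note that $H\ge\kappa L$. Define the length $\lambda:=\min\{D,\nu/\sigma\}$, with $\lambda:=0$ if $\nu=0$ and $\lambda:=D$ if $\sigma=0<\nu$. In every case, $\sigma\lambda=\min\{\nu,\sigma D\}$.

## 5 DECENTRALIZED PATH-CORRECTED HEAVY-BALL METHOD

The method maintains an estimate $d_k$ of the ambient gradient $\nabla F(x_k)$. Let $\mu>0$ be the number of samples a node spends per unit length. Given an $\ell$-curve $c$, node $i$ sets $b:=1+\lfloor\mu\ell\rfloor$ and draws independent times $t_{i,s}$ uniformly from $[(s-1)/b,s/b]$. It then forms the correction
$$\mathcal I_i(c,\ell):=\frac1b\sum_{s=1}^b\nabla^2F_i(c(t_{i,s});\xi_{i,s})[\dot c(t_{i,s})].\tag{5.1}$$
Every query point lies on $\mathcal M$, every direction is tangent, and every sample is used at one point only.

**Lemma 5.1 (Oracle bounds for the correction).** *The mean $\frac1n\sum_i\mathcal I_i(c,\ell)$ is unbiased for $\nabla F(c(1))-\nabla F(c(0))$. Its variance is at most $\frac\ell n\big(\frac{\sigma^2}\mu+\frac{H^2}{\mu^3}\big)$.*

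Momentum is applied to the extension $\Phi:=F\circ\mathcal P$, whose gradient is $\nabla\Phi(w)=\mathcal P'(w)\nabla F(\mathcal P(w))$.

**Lemma 5.2 (Regularity of the extension).** *We have $\|\nabla^2\Phi\|\le L$ on $U$. For every segment $[w,w+v]\subset U$,*
$$\|\nabla\Phi(w+v)-\nabla\Phi(w)-\nabla^2\Phi(w)[v]\|\le\tfrac H2\|v\|^2.\tag{5.2}$$
*If $\operatorname{dist}(w,\mathcal M)\le1/(2\kappa)$, then $\|\operatorname{grad}F(\mathcal P(w))\|\le2\|\nabla\Phi(w)\|$.*

Both lemmas are proved in Appendix A.

The method moves an ambient point $w_k$ by steps $v_k$ of length at most $\delta$, and sets $x_k:=\mathcal P(w_k)$. The $2\delta$-curve $c_k(t):=\mathcal P(w_k+tv_k)$ joins $x_k$ to $x_{k+1}$. Let $c_k^0$ be a minimizing geodesic from $x_0$ to $x_k$. Let $\mathcal B_i(x)$ be the mean of $B$ stochastic gradients of node $i$ at $x$. With refresh period $q$, the estimator is
$$d_k:=\begin{cases}\operatorname{Avg}_i\mathcal B_i(x_k),&k=0,\ \text{or } q\mid k\text{ and }\nu\le\sigma D,\\ d_0+\operatorname{Avg}_i\mathcal I_i(c_k^0,D),&k>0,\ q\mid k\text{ and }\nu>\sigma D,\\ d_{k-1}+\operatorname{Avg}_i\mathcal I_i(c_{k-1},2\delta),&q\nmid k.\end{cases}\tag{5.3}$$

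The network average $\operatorname{Avg}$ costs $\chi$ rounds and has two implementations.

- **Tree averaging** sums toward the root of a breadth-first spanning tree and broadcasts the mean. It is exact, and $\chi\le2\operatorname{diam}(\mathcal G)$.
- **Gossip averaging** uses only multiplications by $W$ and a shared random seed (Lemma B.3). It has $\chi=\mathcal O(\gamma^{-1/2}\log(ndr/\epsilon))$, with the problem constants suppressed inside the logarithm.

---

**Algorithm 1** Path-corrected heavy ball, run by every node

**Input:** $w_0=x_0$, $m_0=0$, step bound $\delta$, epoch length $N$, number of epochs $J$, and $\mu,B,q$.

1. **for** $k=0,\dots,JN-1$ **do**
2. &emsp;Set $x_k=\mathcal P(w_k)$, compute $d_k$ by (5.3), and set $g_k=\mathcal P'(w_k)d_k$.
3. &emsp;Set $p_k=m_k+g_k$, $v_k=-\operatorname{clip}_\delta(p_k/(2L))$ and $w_{k+1}=w_k+v_k$.
4. &emsp;Set $m_{k+1}=p_k$ if $\|p_k\|\le2L\delta$, and $m_{k+1}=0$ otherwise.
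5. &emsp;**if** $k+1=jN$ for an integer $j$ **then**
6. &emsp;&emsp;Record $\bar w_j=\frac1N\sum_{t=k+1-N}^kw_t$ and $Y_j=\big\|\frac1N\sum_{t=k+1-N}^kg_t\big\|$.
7. &emsp;&emsp;Replace $w_{k+1}$ by $\mathcal P(w_{k+1})$ and $m_{k+1}$ by $0$.

**Output:** Draw $j_1,j_2$ independently and uniformly from $\{1,\dots,J\}$, common to all nodes. Let $\hat\jmath$ be the one with the smaller $Y_j$, and return $\mathcal P(\bar w_{\hat\jmath})$.

---

## 6 CONVERGENCE ANALYSIS

Let $a_j$ be the mean of $\|g_k-\nabla\Phi(w_k)\|$ over epoch $j$. Lemma B.2 shows that, whatever the errors are,
$$F(x_{jN})-F(x_{(j-1)N})\le-\frac{N\delta}4Y_j+\underbrace{\tfrac38L\delta^2}_{\text{once per epoch}}+\underbrace{\tfrac1{12}NH\delta^3}_{\text{trapezoid error}}+\underbrace{\tfrac32N\delta a_j}_{\text{estimation error}}.\tag{6.1}$$
The term in $L$ is paid once per epoch rather than once per step, which gives acceleration. The sampling cost is governed by the total path length, which stays of order $\Delta/\sqrt\epsilon$. The upper bounds are proved in Appendix B and the lower bound in Appendix C.

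### 6.1 PRESCRIBED ACCURACY

Let $\epsilon_0:=2500\min\{L^2/(4H),(\Delta^2H)^{1/3}\}^2$. For $0<\epsilon\le\epsilon_0$, set $\theta:=\sqrt\epsilon/50$ and
$$\begin{gathered}N:=\Big\lceil\frac{L^{1/2}}{(H\theta)^{1/4}}\Big\rceil,\qquad\delta:=\frac1N\sqrt{\frac\theta H},\qquad J:=\Big\lceil\frac{\Delta H^{1/2}}{\theta^{3/2}}\Big\rceil,\qquad q:=1+\Big\lfloor\frac\lambda{2\delta}\Big\rfloor,\\ B:=1+\Big\lfloor\frac{8\nu^2}{n\theta^2}\Big\rfloor,\qquad\mu:=\max\Big\{\frac{16\lambda\sigma^2}{n\theta^2},\Big(\frac{16\lambda H^2}{n\theta^2}\Big)^{1/3}\Big\}.\end{gathered}\tag{6.2}$$
If $\lambda=0$, then $q=1$ and the correction (5.1) is never used.

**Theorem 6.1 (Oracle and communication complexity).** *Let Assumptions 4.1–4.3 hold and let $0<\epsilon\le\epsilon_0$. With the parameters (6.2) and either averaging routine, the output of Algorithm 1 is $\epsilon$-stationary. Each node makes*
$$\mathcal O\Big(\frac{\Delta\sigma\min\{\nu,\sigma D\}}{n\epsilon^{3/2}}+\frac{\nu^2}{n\epsilon}+\frac{\Delta L^{1/2}H^{1/4}}{\epsilon^{7/8}}+\frac{\Delta(\lambda H^2)^{1/3}}{n^{1/3}\epsilon^{5/6}}\Big)\tag{6.3}$$
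*oracle calls, and the number of communication rounds is*
$$\mathcal O\big(\chi\,\Delta L^{1/2}H^{1/4}\epsilon^{-7/8}\big).\tag{6.4}$$
*Both counts are deterministic, and the hidden constants are absolute.*

For fixed positive noise levels, the oracle speedup is linear up to $n$ of order $\epsilon^{-5/8}$ on every connected graph.

### 6.2 NO PRESCRIBED BUDGET

**Theorem 6.2 (Budget-free convergence).** *Let Assumptions 4.1–4.3 hold. Run Algorithm 1 from $x_0$ with the accuracies $\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots$ in turn, and store the output of the last completed run. For every $\epsilon\le\epsilon_0$, the stored output becomes $\epsilon$-stationary within (6.3) calls per node and (6.4) rounds, and remains so afterward.*

To compare this with DPRSHCM, allow one call per node and one round in each time slot. One iteration of DPRSHCM costs at least that much. After $t$ slots, the error in Definition 3.2 is
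$$\mathcal O\Big(\Big(\frac{\Delta\sigma\min\{\nu,\sigma D\}}{nt}\Big)^{2/3}+\frac{\nu^2}{nt}\Big)+\widetilde{\mathcal O}(t^{-8/7}).$$
The graph, the curvature and the smoothness constants enter only the last term.

### 6.3 EXACT GRADIENTS OR EXACT HESSIAN–VECTOR PRODUCTS

Setting $\nu=0$ or $\sigma=0$ in (6.3) gives the following.

**Corollary 6.3.** *With exact local gradients, $\mathcal O(\Delta L^{1/2}H^{1/4}\epsilon^{-7/8})$ calls per node suffice. With noisy gradients and exact Hessian–vector products, $\mathcal O(\nu^2/(n\epsilon))+\mathcal O(\epsilon^{-7/8})$ calls per node suffice. In both cases the number of rounds is (6.4).*

The corresponding guarantees for DPRSHCM are $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\epsilon^{-3/2})$.

### 6.4 A MATCHING LOWER BOUND

We now allow any randomized adaptive algorithm that pools the information of all nodes at no cost. A call may return the value and all derivatives of a fresh sample loss at the query point.

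**Theorem 6.4 (Lower bound on the sphere).** *For all $\Delta,\nu,D>0$ and $\sigma\ge0$, there is $\epsilon_1>0$ with the following property. Let $\epsilon\le\epsilon_1$, $n\ge1$ and $d\ge C\log(1/\epsilon)$. Let $\mathcal M\subset\mathbb R^d$ be the round sphere of intrinsic diameter $D$. Suppose that an algorithm makes at most*
$$c\Big(\frac{\Delta\sigma\min\{\nu,\sigma D\}}{n\epsilon^{3/2}}+\frac{\nu^2}{n\epsilon}\Big)$$
*calls per node. Then $\mathbb E\|\operatorname{grad}F(\bar x)\|^2>\epsilon$ on some instance that satisfies Assumptions 4.1 and 4.3 with*
$$\max_{\mathcal M}F-\min_{\mathcal M}F\le\Delta,\quad\nu_i=\nu,\quad\sigma_i=\sigma,\quad G=\frac{C\Delta}\lambda,\quad L_f=\frac{C\Delta}{\lambda^2},\quad\rho=\frac{C\Delta}{\lambda^3}.$$

The constants $G,L_f,\rho,\kappa$ of these instances do not depend on $\epsilon$, $n$ or $d$. For $\sigma>0$, Theorems 6.1 and 6.4 therefore match up to an absolute factor as $\epsilon\to0$ with $n=o(\epsilon^{-5/8})$.

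Two features of a compact manifold shape the proof. A long chain of hidden directions must fit inside a fixed diameter. In addition, every critical point must be hidden, including the maximizer.

## 7 CONCLUSIONS AND LIMITATIONS

The optimal leading oracle term for (1.1) is $\Delta\sigma\min\{\nu,\sigma D\}/(n\epsilon^{3/2})$. It can be attained with $\mathcal O(\epsilon^{-7/8})$ rounds and no prescribed budget.

The method uses minibatches and needs bounds on the problem constants, including $\Delta$. Gossip averaging adds a logarithm to the round count. Geodesics are needed only when $\nu>\sigma D$. If $\sigma>0$, enlarging $D$ to $\nu/\sigma$ avoids them, with leading term $\Delta\sigma\nu/(n\epsilon^{3/2})$.

We do not prove that the exponent $7/8$ is optimal on manifolds. The lower bound requires smoothness constants as large as those in Theorem 6.4, so special objectives such as quadratics may be easier. We report no experiments.

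## A PROOFS FOR THE CORRECTION AND THE EXTENSION

**Lemma A.1 (Regularity along curves).** *For an $\ell$-curve $c$, let $h_i(t):=\nabla^2f_i(c(t))[\dot c(t)]=\frac d{dt}\nabla f_i(c(t))$. Then $\|h_i\|\le L_f\ell$, and $h_i$ is $(\rho+\kappa L_f)\ell^2$-Lipschitz.*

*Proof.* The first bound is immediate. Definition 3.1 gives $\|c(s)-c(t)\|\le\ell|s-t|$ and $\|c(s)-c(t)-(s-t)\dot c(t)\|\le\frac12\kappa\ell^2(s-t)^2$. Hence, by Assumption 4.1,
$$\|\nabla f_i(c(s))-\nabla f_i(c(t))-(s-t)h_i(t)\|\le\tfrac12(\rho+\kappa L_f)\ell^2(s-t)^2.$$
The same bound holds with $s$ and $t$ exchanged. The two vectors inside the norms sum to $(s-t)(h_i(s)-h_i(t))$, which proves the claim. □

### A.1 PROOF OF LEMMA 5.1

The expectation of (5.1) is $\int_0^1h_i(t)\,dt=\nabla f_i(c(1))-\nabla f_i(c(0))$. Each time $t_{i,s}$ ranges over an interval of length $1/b$, and $h_i$ is $H\ell^2$-Lipschitz. Each summand therefore has variance at most $\sigma_i^2\ell^2+H^2\ell^4/b^2$. By independence, the network mean has variance at most $\sigma^2\ell^2/(nb)+H^2\ell^4/(nb^3)$. Now use $b\ge\mu\ell$. □

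### A.2 PROOF OF LEMMA 5.2

Let $c(t)=\mathcal P(w+tv)$ and $h=\frac1n\sum_ih_i$. Then
$$\nabla^2\Phi(w+tv)[v]=\mathcal P''(w+tv)[v,\nabla F(c(t))]+\mathcal P'(w+tv)h(t).$$
Apply (3.1) and Lemma A.1 with $\ell=2\|v\|$. The right-hand side has norm at most $(\kappa G+4L_f)\|v\|=L\|v\|$. Its Lipschitz constant in $t$ is at most
$$\big(\kappa^2G+2\kappa L_f+2\kappa L_f+8(\rho+\kappa L_f)\big)\|v\|^2=H\|v\|^2.$$
Integrating over $t$ gives (5.2).

For the last claim, put $x=\mathcal P(w)$. The symmetric map $\mathcal P'(w)$ has range in $T_x\mathcal M$, so it annihilates normal vectors. Thus $\nabla\Phi(w)=\mathcal P'(w)\operatorname{grad}F(x)$. The claim follows from $\|\mathcal P'(w)-\mathcal P'(x)\|\le\kappa\|w-x\|\le\frac12$. □

## B CONVERGENCE ANALYSIS: AUXILIARY LEMMAS AND PROOFS

Write $K:=JN$. Since $\epsilon\le\epsilon_0$, the arguments of both ceilings in (6.2) are at least one. Consequently,
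$$\frac{L\delta}N\le\theta,\qquad H(N\delta)^2=\theta,\qquad\frac\Delta\theta\le K\delta\le\frac{2\Delta}\theta,\qquad K\le\frac{4\Delta L^{1/2}H^{1/4}}{\theta^{7/4}}.\tag{B.1}$$
Also $N\delta\le L/(2H)\le1/(2\kappa)$. Each epoch thus stays in the ball of radius $1/(2\kappa)$ around its starting point on $\mathcal M$, and this ball lies in $U$. The algorithm is therefore well defined for arbitrary values of $d_k$, and its points on $\mathcal M$ stay in the component of $x_0$.

### B.1 AUXILIARY LEMMAS

Call a run *consistent* if every use of $\operatorname{Avg}$ gives all nodes the same matrix, at distance at most $\theta/(4(q+1))$ from the true mean. In a consistent run all nodes hold identical iterates. Tree averaging gives a consistent run.

**Lemma B.1 (Estimator error).** *In a consistent run, $\|d_k-\nabla F(x_k)\|_{L^2}\le\theta$ for every $k$.*

*Proof.* The network mean of the gradient batches has variance at most $\nu^2/(nB)\le\theta^2/8$. By Lemma 5.1 and (6.2), the mean correction along an $\ell$-curve has conditional variance at most $\ell\theta^2/(8\lambda)$.

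Unroll (5.3). The error $d_k-\nabla F(x_k)$ is a sum of averaging errors and of sampling errors from three sources:

- one gradient batch;
- at most one geodesic correction, which occurs only when $\lambda=D$;
- at most $q-1\le\lambda/(2\delta)$ corrections along $2\delta$-curves.

The sampling errors occur at deterministic iterations and have mean zero given the past. They are therefore orthogonal, and their sum has second moment at most $3\theta^2/8$. There are at most $q+1$ averaging errors, with total norm at most $\theta/4$. Finally, $\sqrt{3/8}+1/4<1$. □

**Lemma B.2 (Pathwise descent).** *In a consistent run, every epoch $j$ satisfies (6.1) and*
$$\|\operatorname{grad}F(\mathcal P(\bar w_j))\|\le2Y_j+2a_j+\theta.\tag{B.2}$$

*Proof.* *Step 1: Two consequences of (5.2).* Let $\bar w=\sum_t\pi_tw_t$ be a convex combination of points in the ball of the epoch. Expanding around $\bar w$ gives
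$$\Big\|\nabla\Phi(\bar w)-\sum_t\pi_t\nabla\Phi(w_t)\Big\|\le\frac H2\sum_t\pi_t\|w_t-\bar w\|^2.\tag{B.3}$$
For the epoch average, the right-hand side is at most $H(N\delta)^2/2=\theta/2$. Together with Lemma 5.2, this proves (B.2).

Next apply (B.3) to $w$ and $w+v$ with weights $1-t$ and $t$. Its right-hand side is $\frac H2t(1-t)\|v\|^2$. Pairing with $v$ and integrating over $t$ yields
$$\Phi(w+v)-\Phi(w)\le\tfrac12\langle\nabla\Phi(w)+\nabla\Phi(w+v),v\rangle+\tfrac H{12}\|v\|^3.\tag{B.4}$$

*Step 2: One block.* Split the epoch into blocks that end when line 4 or line 7 resets the momentum. Number the steps of a block $1,\dots,s$ and put $p_0=0$ and $\eta=1/(2L)$. Then $p_t=p_{t-1}+g_t$. For $t<s$ we have $v_t=-\eta p_t$ and $\eta\|p_t\|\le\delta$. The last step is $v_s=-\beta\eta p_s$ for some $\beta\in(0,1]$.

Use (B.4) for $t<s$ and $L$-smoothness for $t=s$. Then replace each $\nabla\Phi(w_t)$ by $g_t$. The change of $\Phi$ over the block is at most
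$$\Sigma+\frac{3\delta}2\sum_{t\le s}\|g_t-\nabla\Phi(w_t)\|+\frac{sH\delta^3}{12},$$
where
$$\Sigma:=\sum_{t<s}\tfrac12\langle g_t+g_{t+1},v_t\rangle+\langle g_s,v_s\rangle+\tfrac L2\|v_s\|^2.$$
Since $g_t+g_{t+1}=p_{t+1}-p_{t-1}$, the sum in $\Sigma$ telescopes to $-\frac\eta2\langle p_s,p_{s-1}\rangle$. Hence
$$\begin{aligned}\Sigma&=\big(\beta-\tfrac12\big)\eta\langle p_s,p_{s-1}\rangle-\big(\beta-\tfrac{\beta^2}4\big)\eta\|p_s\|^2\\&\le\tfrac\delta2\|p_s\|-\tfrac34\|v_s\|\|p_s\|\\&=-\tfrac\delta4\|p_s\|+\tfrac34(\delta-\|v_s\|)\|p_s\|.\end{aligned}$$
If the last step is clipped, the final term is zero. Otherwise $\|p_s\|=2L\|v_s\|$, and the final term is at most $\frac38L\delta^2$.

*Step 3: Summation.* Only the last block of an epoch can end without clipping. The vectors $p_s$ of the blocks sum to the sum of all $g_k$ in the epoch, so their norms sum to at least $NY_j$. The projection in line 7 leaves $\Phi$ unchanged. Adding the block bounds gives (6.1). □

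We now define gossip averaging. Put $h:=\theta/(4(q+1)\sqrt{dr})$, $A:=G+\nu+(L_f+\sigma)(D+2\delta)$ and
$$\chi:=\Big\lceil\gamma^{-1/2}\log\Big(3+\frac{8Kn\sqrt{dr}\,A(G^2+D^2)}{h\epsilon}\Big)\Big\rceil.$$
Let $\mathsf T_\chi$ be the Chebyshev polynomial of degree $\chi$. In $\chi$ rounds, the nodes apply $\mathsf T_\chi(W/(1-\gamma))/\mathsf T_\chi(1/(1-\gamma))$ to their stacked inputs. If $\gamma=1$, they apply $W$ instead. Each node then replaces every entry $y$ of its result by $h\lfloor y/h+\upsilon_k\rfloor$. Here $\upsilon_k$ is uniform on $[0,1)$, fresh at iteration $k$, and shared by all nodes.

**Lemma B.3 (Gossip averaging).** *A run with gossip averaging can be coupled with a consistent run so that they differ with probability at most $\epsilon/(4(G^2+D^2))$.*

*Proof.* Let the reference run use the same randomness, but round the exact mean. Its averaging error is at most $h\sqrt{dr}$, so it is consistent.

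Let $\mathbf y$ be the stacked inputs of the reference run at iteration $k$. Assumptions 4.1 and 4.3 give $\mathbb E\|\mathbf y\|\le\sqrt nA$. Since $\cosh\sqrt\gamma\le1+\gamma\le1/(1-\gamma)$, we have $\mathsf T_\chi(1/(1-\gamma))\ge\frac12e^{\chi\sqrt\gamma}$. After gossip, the stacked result is therefore within $2e^{-\chi\sqrt\gamma}\|\mathbf y\|$ of the stacked mean.

Two numbers $y,y'$ round differently with probability at most $|y-y'|/h$. Sum this over the $ndr$ entries, use Cauchy–Schwarz, and sum over the $K$ iterations. A discrepancy occurs with probability at most $2Kn\sqrt{dr}\,Ae^{-\chi\sqrt\gamma}/h$, which is at most the stated bound. If none occurs, the two runs coincide by induction. □

### B.2 ORACLE COMPLEXITY ANALYSIS

*Proof of Theorem 6.1.* *Step 1: Stationarity in a consistent run.* Let $\bar Y$ and $\bar a$ be the means of $Y_j$ and $a_j$ over the epochs. Summing (6.1) and using (B.1) gives
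$$\bar Y\le\frac{4\Delta}{K\delta}+\frac{3L\delta}{2N}+\frac{H\delta^2}3+6\bar a\le6\theta+6\bar a.$$
We have $g_k-\nabla\Phi(w_k)=\mathcal P'(w_k)(d_k-\nabla F(x_k))$. Lemma B.1 thus gives $\|a_j\|_{L^2}\le2\theta$, and so $\|\bar Y\|_{L^2}\le18\theta$.

The output rule gives $Y_{\hat\jmath}^2\le Y_{j_1}Y_{j_2}$. Conditionally on the run, this product has mean $\bar Y^2$. Hence $\|Y_{\hat\jmath}\|_{L^2}\le18\theta$. Also $a_{\hat\jmath}^2\le a_{j_1}^2+a_{j_2}^2$, so $\|a_{\hat\jmath}\|_{L^2}\le3\theta$. By (B.2),
$$\mathbb E\|\operatorname{grad}F(\mathcal P(\bar w_{\hat\jmath}))\|^2\le(43\theta)^2\le\tfrac34\epsilon.$$
The consensus error is zero. This settles tree averaging.

*Step 2: Gossip averaging.* The quantity inside the expectation in Definition 3.2 never exceeds $G^2+D^2$, because $\sum_i\|x^i-\bar x\|^2\le\sum_i\|x^i-x_0\|^2$. By Lemma B.3, gossip adds at most $\epsilon/4$ to the bound of Step 1.

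*Step 3: Costs.* Each iteration uses one average, so (B.1) gives (6.4).

Iteration $0$ costs $B$ calls per node. An iteration with $q\nmid k$ costs at most $1+2\mu\delta$. A later refresh costs at most $1+\mu\lambda$. For a gradient batch, this holds because $\nu=\sigma\lambda$ in that case. There are at most $K/q$ later refreshes, and $\lambda/q\le2\delta$. The total is at most
$$B+K+4\mu K\delta\le B+K+8\mu\Delta/\theta.$$
Substituting (6.2), (B.1) and $\sigma\lambda=\min\{\nu,\sigma D\}$ gives (6.3). □

*Proof of Theorem 6.2.* Let $s$ be the first index with $2^{-s}\epsilon_0\le\epsilon$. Then $2^{-s}\epsilon_0>\epsilon/2$. Each term of (6.3) and (6.4) grows geometrically from one run to the next. The total cost through run $s$ is therefore within a constant factor of the bound at accuracy $\epsilon$. The completion times are deterministic, and by Theorem 6.1 run $s$ and all later runs give $\epsilon$-stationary outputs. □

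## C PROOF OF THE LOWER BOUND

The notation introduced here is local to this appendix. We modify $1+\|z\|^2$ on $\mathbb R^m$ by digging a trench. The trench starts at the origin and passes through a chain of $T$ spherical caps, drifting outward by order $1/T$ in each. Its only critical points lie over the last cap.

### C.1 A CHAIN OF BOUNDED DIAMETER

Fix a smooth function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'>0$ on $(0,1)$ and $\Gamma(\frac12)=\frac12$. Write $\Gamma_{[a,b]}(t):=\Gamma(\frac{t-a}{b-a})$.

Let $T\ge3$. Call unit vectors $u_{-1},\dots,u_{T+1}\in\mathbb R^m$ *admissible* if $\langle u_k,u_l\rangle=0$ for $0<|k-l|\le3$ and $|\langle u_k,u_l\rangle|\le0.01$ for $|k-l|>3$. For $0\le j\le T+1$ and a unit vector $\omega$, set $b_j:=u_{j-1}+u_j$ and $y_j:=\langle b_j,\omega\rangle$. Then
$$\|b_j\|^2=2,\quad\langle b_j,b_{j+1}\rangle=1,\quad\langle b_{j-1},b_{j+1}\rangle=0,\quad y_j+y_k<2.02\ \text{ if }|j-k|\ge2.\tag{C.1}$$

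For $1\le j\le T$, *cap $j$* is the set $\{\omega:y_j\ge1.1\}$. Its angular radius is less than $39^\circ$, and only consecutive caps meet. On its neighborhood $\{y_j>1.09\}$, define the position along the chain by
$$\Lambda:=3j+(1-\Theta_j)(y_j-y_{j-1})+\Theta_j(3+y_{j+1}-y_j),$$
where $\zeta_j:=y_{j+1}-y_{j-1}$ and $\Theta_j:=\Gamma_{[-0.1,0.1]}(\zeta_j)$. Where neighborhoods $j$ and $j+1$ overlap, (C.1) gives $\zeta_j>0.1$ and $\zeta_{j+1}<-0.1$. The two definitions therefore agree. Moreover $0\le\Lambda\le8T$.

Write $z=\varrho\omega$ with $\varrho=\|z\|$. Set $\tau:=1/(800T)$ and $e:=(b_0+b_1)/\sqrt6$, a unit vector. Define
$$\begin{gathered}V:=1-\prod_{j=1}^T\big(1-\Gamma_{[1.1,1.2]}(y_j)\big),\qquad\beta:=\Gamma_{[0.95,0.96]}-\Gamma_{[1.1,1.11]},\\ s(z):=\langle e,z\rangle-\|z\|^2,\qquad\psi_1:=\Gamma_{[-0.001,0.001]}(s),\qquad\psi_2:=V\cdot\beta(\varrho-\tau\Lambda),\\ \psi:=1-(1-\psi_1)(1-\psi_2),\qquad g:=(1+\varrho^2)(1-2\psi).\end{gathered}$$
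We put $\psi_2:=0$ outside the caps and at the origin. The function $\psi_2$ is supported in $0.95\le\varrho\le1.12$ and marks the trench along the caps. The function $\psi_1$ connects its first cap to the origin.

The function $g$ is smooth, satisfies $g\ge-3$, and equals $1+\|z\|^2$ for $\|z\|\ge1.12$. Near any point, at most three of the $y_j$ enter these formulas. Hence the derivatives of $\psi$ of order at most three are bounded by an absolute constant.

**Lemma C.1 (No early stationary point).** *If $\|z\|\le2$ and $|\langle u_T,z\rangle|\le0.01\|z\|$, then $\|\nabla g(z)\|\ge c/T$.*

*Proof.* Write $\psi_1':=\Gamma'_{[-0.001,0.001]}(s)$.

*Step 1: The ball $\varrho\le0.95$.* Here
$$\nabla g=2(1-2\psi_1)z-2(1+\varrho^2)\psi_1'\,(e-2z).$$
Its norm depends only on $\langle e,z\rangle$ and $\varrho$. By compactness, it suffices to show $\nabla g\ne0$.

If $\psi_1'=0$, then $z\ne0$ and $\nabla g=\pm2z$. If $\psi_1'>0$, a zero of $\nabla g$ must have the form $z=te$ with $|t(1-t)|<0.001$. This forces $|t|<0.02$. Then $s$ has the sign of $t$, so $t(1-2\psi_1)\le0$ and $\langle\nabla g,e\rangle<0$.

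*Step 2: Reduction to an angular gradient.* Let $\varrho\ge0.95$. Since $0\le\psi\le1$ and $\nabla^2\psi$ is bounded, $\|\nabla\psi\|^2\le C\min\{\psi,1-\psi\}$. So there is $c_0>0$ such that $\|\nabla g\|\ge1$ unless $c_0\le\psi\le1-c_0$. Assume the latter.

Let $\Pi$ be the projector onto $\omega^\perp$. Then $\Pi\nabla g=-2(1+\varrho^2)\varrho^{-1}\Pi Z$, where
$$Z:=\alpha_ee+\sum_{j=1}^T\alpha_jb_j+\alpha_*\nabla\Lambda.$$
Here $\nabla\Lambda$ is the gradient in $\omega$ of the formula for $\Lambda$. With $\beta,\beta'$ evaluated at $\varrho-\tau\Lambda$, the coefficients are
$$\alpha_e:=(1-\psi_2)\varrho\psi_1'\ge0,\qquad\alpha_j:=(1-\psi_1)\beta\frac{\partial V}{\partial y_j}\ge0,\qquad\alpha_*:=-\tau(1-\psi_1)V\beta'.$$

Put $|\alpha|:=\alpha_e+\sum_j\alpha_j+|\alpha_*|$. We claim that $|\alpha|\ge c\tau$. Both $1-\psi_1$ and $1-\psi_2$ are at least $c_0$, and one of $\psi_1,\psi_2$ is at least $c_0/2$. Also, $\Gamma'$ is bounded below wherever $\Gamma$ is bounded away from $0$ and $1$.

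- If $\psi_1\ge c_0/2$, then $\alpha_e\ge c$.
- If $\psi_2\ge c_0/2$, then $V,\beta\ge c_0/2$ and one of them is at most $\sqrt{1-c_0}$. If it is $\beta$, then $|\alpha_*|\ge c\tau$. If it is $V$, then some $\alpha_j\ge c$, because at most two factors of $1-V$ differ from one.

It remains to prove
$$\|\Pi Z\|\ge c|\alpha|.\tag{C.2}$$

*Step 3: Constraints on the coefficients.* Let $y_{\max}:=\max_{1\le k\le T}y_k$. The following statements hold.

(a) If $\alpha_j>0$, then $y_j\ge1.1$ and $y_{\max}\le1.2$.

(b) If $\alpha_e>0$, then $\|\omega-e\|\le\frac13$. Indeed, $s>-0.001$ gives $\langle e,\omega\rangle>0.948$.

(c) At least one of three alternatives holds.

- (c1) $\alpha_*\le0$ and $\langle e,\omega\rangle\le0.98$. This holds for $\varrho\le0.97$, since $\beta'\ge0$ and $\psi_1<1$.
- (c2) $\alpha_*=0$ and $y_{\max}\le1.2$. This holds for $0.97\le\varrho\le1.1$, since $\beta=1$ and $\psi_2<1$.
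- (c3) $\alpha_*\ge0$ and $\alpha_e=0$. This holds for $\varrho\ge1.1$.

Suppose first that $\omega$ lies in no cap. Then $Z=\alpha_ee$. Since $\langle b_1,e\rangle>1.2$ and $y_1<1.1$, we have $\|\omega-e\|\ge0.07$. Together with (b), this gives (C.2).

Now let $\omega$ lie in cap $j$. The hypothesis gives $y_T\le1.01$, so $j\le T-1$. If $j\ge2$, then $\alpha_e=0$, since otherwise (b) would give $y_j\le1/\sqrt6+\sqrt2/3<1.1$. If $j=1$ and $\alpha_e>0$, then (b) gives $\zeta_1\le-2/\sqrt6+2/3<-0.1$.

Only $\omega$ and the orthonormal vectors $u_{j-2},\dots,u_{j+1}$ are now involved. Up to isometry there are two configurations, both in $\mathbb R^5$. One is $j=1$ with constraints (a)–(c). The other is $j\ge2$ with (a) and $\alpha_e=0$. In each, the pairs $(\omega,\alpha)$ satisfying the constraints and $|\alpha|=1$ form a compact set that is independent of $T$ and $m$. So (C.2) follows once we show that $Z$ is never a multiple of $\omega$ on these sets.

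*Step 4: $Z$ is not radial.* Suppose that $Z$ is a multiple of $\omega$.

*Case 1: $|\zeta_j|\le0.1$.* Since $y_{j-1}+y_{j+1}\le2$, both are at most $1.05$. Thus $Z=\alpha_jb_j+\alpha_*\nabla\Lambda$. Put $a:=b_{j+1}-b_{j-1}$, so that $a\perp b_j$, $\|a\|=2$ and $\zeta_j=\langle a,\omega\rangle$. Because $3>2\sqrt2$,
$$\nabla\Lambda=(1-\Theta_j)(b_j-b_{j-1})+\Theta_j(b_{j+1}-b_j)+ta\quad\text{for some }t\ge0.$$
Hence
$$\langle\nabla\Lambda,a\rangle=2+4t\ge\sqrt2\,\|\nabla\Lambda\|.\tag{C.3}$$
If $\alpha_j=0$, then $\omega$ is parallel to $\nabla\Lambda$. This gives $|\zeta_j|\ge\sqrt2$, a contradiction.

If $\alpha_j>0$, then $y_j\le1.2$, so the component $\tilde\omega$ of $\omega$ orthogonal to $b_j$ has norm greater than $\frac12$. In particular $\alpha_*\ne0$. The component of $\nabla\Lambda$ orthogonal to $b_j$ is nonzero by (C.3), and it must be parallel to $\tilde\omega$. Then (C.3) gives $|\zeta_j|\ge\sqrt2\|\tilde\omega\|>0.1$, again a contradiction.

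*Case 2: $\zeta_j>0.1$.* Now $y_{j-1}<1.1$, and
$$Z=\alpha_jb_j+\alpha_{j+1}b_{j+1}+\alpha_*(b_{j+1}-b_j).$$
Pairing with $b_j+b_{j+1}$ shows that $Z=0$ would force $|\alpha|=0$. So $\omega$ lies in the plane of $b_j$ and $b_{j+1}$. As $\omega$ is in cap $j$ and $\zeta_j>0$, it lies on the $60^\circ$ arc between their directions. On this arc $y_{\max}\ge\sqrt2\cos30^\circ>1.2$, so $\alpha_j=\alpha_{j+1}=0$ by (a). But neither of the directions $\pm(b_{j+1}-b_j)$ lies on the arc, a contradiction.

*Case 3: $\zeta_j<-0.1$ and $j\ge2$.* The argument of Case 2 applies with $b_{j-1}$ in place of $b_{j+1}$.

*Case 4: $j=1$ and $\zeta_1<-0.1$.* Here $Z=\alpha_ee+\alpha_1b_1+\alpha_*(b_1-b_0)$, which is nonzero as in Case 2. So $\omega$ lies in the plane of $b_0$ and $b_1$, at an angle $\vartheta\in(0^\circ,39^\circ)$ from $b_1$ toward $b_0$. The component of $Z$ along the unit tangent pointing toward $b_1$ is
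$$\alpha_e\sin(\vartheta-30^\circ)+\sqrt2\,\alpha_1\sin\vartheta+\sqrt2\,\alpha_*\cos(\vartheta-30^\circ).$$
Under (c3), it is positive. Under (c2), $y_1\le1.2$ forces $\vartheta>30^\circ$, so it is positive. Under (c1), $\cos(\vartheta-30^\circ)\le0.98$ forces $\vartheta\le19^\circ$. Then $y_1>1.2$ and $\alpha_1=0$, so it is negative. In each case $Z$ is not a multiple of $\omega$. □

### C.2 HIDING THE NEXT DIRECTION

Define $g^-$ by the same formulas as $g$, with $\Lambda$ replaced by
$$\Lambda^-:=\frac{\sum_{j=1}^T3j\,\Gamma_{[1.05,1.09]}(y_j)}{\sum_{j=1}^T\Gamma_{[1.05,1.09]}(y_j)}.$$
For $1\le k<T$, define $g_k$ and $g_k^-$ by keeping only caps $1,\dots,k$ in all formulas, with $\tau$ unchanged. Then $g_k^-$ depends only on $u_{-1},\dots,u_k$, and $g_k$ depends only on $u_{-1},\dots,u_{k+1}$.

**Lemma C.2 (Masking).** *The function $g-g^-$ and its first two derivatives are bounded by $C/T$. If $|\langle u_l,z\rangle|\le0.01\|z\|$ for all $l>k$, then $g=g_k$ and $g^-=g_k^-$ near $z$.*

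*Proof.* On the neighborhood of cap $j$, the denominator of $\Lambda^-$ is at least one, and only the indices $j-1,j,j+1$ contribute. Thus $\Lambda-3j$ and $\Lambda^--3j$ are bounded by absolute constants, together with their derivatives of order at most three. We have
$$g-g^-=2\tau(1+\varrho^2)(1-\psi_1)V(\Lambda-\Lambda^-)\int_0^1\beta'\big(\varrho-\tau\Lambda^--t\tau(\Lambda-\Lambda^-)\big)\,dt.$$
This function is supported in $0.95\le\varrho\le1.12$, and the first claim follows.

For $z\ne0$, the hypothesis of the second claim gives $y_l\le1.01<1.05$ for all $l>k$. These caps therefore contribute nothing near $z$. Near the origin no cap contributes. □

### C.3 PROOF OF THEOREM 6.4

Replacing $f(x)$ by $f(Rx)/R$ maps $(\Delta,\nu,\sigma,D,\epsilon)$ to $(\Delta/R,\nu,R\sigma,D/R,\epsilon)$ and preserves the statement. We may therefore take $\mathcal M$ to be the unit sphere, so that $D=\pi$. All nodes receive the same loss distribution, and we count the calls of all nodes together. It suffices to prove the two terms separately. Steps 1–3 treat the first term, for which we may assume $\sigma>0$. Throughout, $\epsilon$ is small in terms of $\Delta,\nu,\sigma,D$ only.

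*Step 1: Placing the chain at both poles.* Let $m:=d-1$, $\ell:=\lambda/(4\pi)\le\frac14$ and $\Xi:=2\Gamma_{[-1/2,1/2]}-1$. For $x=(z,t)\in\mathbb R^m\times\mathbb R$, define
$$f(z,t):=\frac\Delta2\cdot\frac{\Xi(t)}{4+g(z/\ell)}.$$
Define $f^-,f_k,f_k^-$ in the same way from $g^-,g_k,g_k^-$. Then $|f|\le\Delta/2$, and the derivative of $f$ of order $j\le3$ is bounded by $C\Delta/\ell^j$. This gives the stated $G$, $L_f$ and $\rho$.

On the part of the sphere where $\|z\|\ge2\ell$,
$$f=\frac{\Delta\ell^2\,\Xi(t)}{2(5\ell^2+1-t^2)}.$$
This function of $t$ has positive derivative on $[-1,1]$, and $\|\operatorname{grad}t\|=\|z\|\ge2\ell$. So $\|\operatorname{grad}f\|$ is bounded below there by a positive number that depends only on $\Delta$ and $\ell$.

Where $\|z\|\le2\ell$, we have $|t|\ge\sqrt3/2$ and $\Xi=\pm1$ locally. Hence $\|\operatorname{grad}f\|\ge|t|\,\|\nabla_zf\|$. By Lemma C.1, this is at least $c_1\Delta/(\ell T)$ whenever $|\langle u_T,z\rangle|\le0.01\|z\|$.

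Choose $T:=\lfloor c_1\Delta/(2\ell\sqrt\epsilon)\rfloor$. For small $\epsilon$, every point of the sphere then satisfies
$$|\langle u_T,z\rangle|\le0.01\|z\|\quad\Longrightarrow\quad\|\operatorname{grad}f(z,t)\|\ge2\sqrt\epsilon.\tag{C.4}$$

*Step 2: The sample losses.* Lemma C.2 and the choice of $T$ give
$$\|\nabla(f-f^-)\|\le C_2\sqrt\epsilon,\qquad\|\nabla^2(f-f^-)\|\le C_2\sqrt\epsilon/\ell.$$
Set $p:=C_2^2\epsilon/(\sigma\ell)^2$, which is at most one for small $\epsilon$. Let
$$F_i(x;\xi):=f^-(x)+\frac\xi p\big(f(x)-f^-(x)\big),\qquad\xi\sim\operatorname{Bernoulli}(p).\tag{C.5}$$
This loss has mean $f$. Its gradient variance is at most $\sigma^2\ell^2\le\nu^2$. Its Hessian–vector variance is at most $\sigma^2\|u\|^2$.

*Step 3: Random hidden directions.* Fix orthonormal $u_{-1},u_0,u_1$. For $l=2,\dots,T+1$, draw $u_l$ uniformly among the unit vectors orthogonal to its three predecessors.

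A uniform unit vector in an $M$-dimensional space has inner product at least $a$ with a fixed unit vector with probability at most $e^{-Ma^2/2}$ (Ball, 1997, Lemma 2.2). Thus, for any $z$ determined by $u_{-1},\dots,u_{l-1}$,
$$\mathbb P\big(|\langle u_l,z\rangle|>0.01\|z\|\big)\le2e^{-(m-3)/20000}.\tag{C.6}$$

Let the algorithm make $S:=\lfloor T/(16p)\rfloor$ calls, with samples $\xi_1,\dots,\xi_S$. Treat $\bar x$ as query $S+1$, and let $z_j$ be the first component of query $j$. Put $k_j:=1+\xi_1+\dots+\xi_j$. Markov's inequality gives $\mathbb P(k_S\ge T)\le Sp/(T-1)\le\frac18$.

Consider a simulated run in which call $j$ is answered by (C.5) with $f_k,f_k^-$ in place of $f,f^-$, where $k=k_{j-1}$. This answer uses only the vectors $u_l$ with $l\le k_j$. We let it be zero if $k\ge T$, or if these vectors violate admissibility.

Condition on the random seed of the algorithm and on all samples. The simulated $z_j$ is then determined by the vectors $u_l$ with $l\le k_{j-1}$. Apply (C.6) to each $z_j$ with each $l>k_{j-1}$, and to each $u_{l'}$ with each $l>l'$. For small $\epsilon$ we have $S,T\le\epsilon^{-2}$. Since $d\ge C\log(1/\epsilon)$, the union of all these events has probability at most $\frac18$.

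With probability at least $\frac34$, therefore, three things hold: the sequence is admissible, $k_S<T$, and $|\langle u_l,z_j\rangle|\le0.01\|z_j\|$ for all $j$ and all $l>k_{j-1}$. On this event, Lemma C.2 and induction on $j$ show that the true run equals the simulated run. Its output then satisfies the hypothesis of (C.4).

By averaging, some fixed admissible sequence gives this event probability at least $\frac34$. On that instance, $\mathbb E\|\operatorname{grad}f(\bar x)\|^2\ge3\epsilon$. Finally,
$$S\ge c\,\Delta\sigma^2\lambda\,\epsilon^{-3/2}=c\,\Delta\sigma\min\{\nu,\sigma D\}\,\epsilon^{-3/2}.$$

*Step 4: The second term.* Let $u$ be a uniform unit vector in $\mathbb R^d$ and $f(x):=2\sqrt\epsilon\,\langle u,x\rangle$. Let $F_i(x;\xi):=\xi f(x)/p$, where $\xi\sim\operatorname{Bernoulli}(p)$ and now $p:=4\epsilon/\nu^2$. For small $\epsilon$, this instance satisfies all the stated bounds and has no Hessian noise.

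With at most $1/(2p)=\nu^2/(8\epsilon)$ calls, all samples are zero with probability at least $\frac12$. On that event the output is independent of $u$. Hence
$$\mathbb E\|\operatorname{grad}f(\bar x)\|^2\ge2\epsilon(1-1/d)>\epsilon,$$
and the same holds for some fixed $u$.

Dividing the total call counts of Steps 3 and 4 by $n$ completes the proof. □
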